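# Limits of periodic event-triggered output regulation for linear multi-agent systems without a common clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative output regulation of linear followers with a neutrally stable leader $\dot v=Sv$. Each agent sends and reads packets only at the sampling instants of its own clock, whose phase is unknown. Links are delay-free and carry real numbers. For followers that learn about the leader only through the network, we characterize the least worst-case steady-state error over all deterministic control laws, on every leader-rooted digraph.

Give each link the length $\gcd(T_j,T_l)$ of its two sampling periods. Let $d_i$ be the undirected distance from the leader to follower $i$ among the ancestors of $i$. Without drift, the optimal error in tracking $-F_iv$, $\|v(0)\|\le1$, is exactly $\|F_i\sinh(Sd_i/2)\|$ whenever $\|S\|d_i\le\pi$. A nonconstant reference can be tracked exactly if and only if $d_i=0$, that is, the periods are incommensurate along a path.

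If clock rates and plant time scales have tolerance $\delta$, the optimal error has the order of an explicit lattice distance as $\delta\to0$. Its best possible order is $\sqrt\delta$. With two-way follower links and badly approximable period ratios, a fully distributed event-triggered observer attains this order at a follower broadcast rate $O(\sqrt\delta)$.

## 1. Introduction

In cooperative output regulation, a group of followers must track references and reject disturbances generated by a leader that few of them can hear. The standard solution gives each follower a distributed observer of the leader's matrix $S$ and state $v$ (Cai, Lewis, Hu, & Huang, 2017).

Under periodic event-triggered (PET) control, an agent decides whether to transmit only at its sampling instants. Zheng, Shi, Agarwal, and Lim (2020) constructed a PET distributed observer and obtained exact regulation with an arbitrarily long communication period. They assumed synchronized sampling, and left the fully distributed problem with asynchronous sampled data for future work. Asynchronous PET observers were later designed by Zheng, Shi, and Zhang (2023) and Zheng, Ahn, Jiang, Yan, and Shi (2024). These works give sufficient conditions for particular designs.

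One effect of asynchronous sampling cannot be removed by tuning an observer. A value of $v$ sent at time $t'$ must be advanced by $\mathrm e^{S(t-t')}$, so the receiver needs its age. An agent that reads its buffer once per period, on a clock of unknown phase, knows this age only to within a period. Unknown delays can destroy agreement on oscillating trajectories (Barkai & Morărescu, 2026). The remedy of Han, Hou, and Ong (2026) assumes that a known minimal delay is attained.

The closest ideas come from clock synchronization. Optimal precision under given delay bounds is described by shifting arguments and shortest paths (Lundelius & Lynch, 1984; Halpern, Megiddo, & Munshi, 1985; Patt-Shamir & Rajsbaum, 1994). We use these techniques, together with the interval clocks of Marzullo and Owicki (1983). Two different periods also act as a vernier. For two nodes measuring round-trip times, del Aguila Pla, Pellaco, Dwivedi, Händel, and Jaldén (2020) observed that rational frequency parameters leave an ambiguity which irrational ones remove.

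These results do not settle the present problem, for three reasons: 1) the waiting time of a packet is determined by the clocks, and treating it as an arbitrary delay loses information; 2) links that share a node cannot be treated independently; 3) a vernier needs time, during which the clocks drift. To our knowledge, the achievable regulation error in this setting has not been determined.

The contributions are as follows. All lower bounds concern followers whose dynamics and measurements are not driven by the leader.

- For drift-free clocks, we give a necessary and sufficient condition for exact regulation, and the exact optimal error when $\|S\|d_i\le\pi$. One fully distributed law attains it (Theorem 1).
- When clock rates and plant time scales have a small tolerance $\delta$, we find the order of the optimal error for every fixed network and all periods (Theorem 2).
- On bounded-degree networks with two-way follower links, the best periods of size at least $T$ give an error of order $T\sqrt\delta$ per hop, while the total is small (Corollary 1). Equal periods give order $T$ per hop.
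- For two-way follower links, we construct a trigger that loses nothing compared with running the same observer with broadcasts at every sampling instant. For badly approximable period ratios, its drift-free convergence rate is optimal in order. So is its broadcast rate under drift, away from the leader (Theorems 3 and 4).

Section 2 states the problem and two lemmas. Section 3 contains the designs and theorems, Section 4 gives examples, and Section 5 concludes. The main proofs are in the appendices.

*Notations.* $\|\cdot\|$ is the Euclidean or induced norm. We write $|S|=(S^{\mathrm T}S)^{1/2}$ and define functions of $S$ and $|S|$ spectrally. $\gcd(T,T')$ is the largest number of which both $T$ and $T'$ are integer multiples. It is $0$ if $T/T'$ is irrational.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

The leader, node $0$, and the followers $i=1,\dots,N$ obey

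$$\dot v=Sv,\qquad \|v(0)\|\le1, \tag{1}$$

$$\begin{aligned}\rho_i(t)\dot x_i&=A_ix_i+B_iu_i+E_iv,\\ e_i&=C_ix_i+D_iu_i+F_iv,\\ y_{mi}&=C_{mi}x_i+D_{mi}u_i+F_{mi}v.\end{aligned} \tag{2}$$

Here $e_i$ is the regulation error and $y_{mi}$ is the measurement. The digraph $\mathcal G$ on $\{0,\dots,N\}$ has $M$ links, none of which enters node $0$. A link $(j,i)$ means that $i$ hears $j$.

Let $\theta_i(c)$ be the true time at which the clock of node $i$ reads $c\ge0$, and let $c_i=\theta_i^{-1}$. The leader defines true time, so $\theta_0(c)=c$. Follower $i$ starts at an unknown time $\phi_i=\theta_i(0)\ge0$. The Lipschitz function $\theta_i$ and the measurable function $\rho_i$ are unknown and satisfy, almost everywhere,

$$|\theta_i'-1|\le\delta,\qquad|\rho_i-1|\le\delta, \tag{3}$$

where $\delta\in[0,1/10]$ is known.

Node $i$ has a fixed period $T_i>0$. Its sampling instants, called *ticks*, are $t^i_n=\theta_i(nT_i)$, $n\ge0$. A node may broadcast only at its ticks. Each out-neighbor reads the packet at its own first tick strictly after the broadcast.

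A *control law* is any deterministic causal rule with a well-posed closed loop. It selects the inputs, broadcasts and packet contents of each node from that node's history in local time. The history consists of the clock readings, the local measurement and the packets read at each tick. The leader also knows $S$ and $v$.

**Problem 1.** Determine

$$\Lambda_i^*=\inf_{\text{laws}}\ \sup\ \limsup_{t\to\infty}\|e_i(t)\|,$$

where the supremum is over the initial states and all functions allowed by (3). Find a fully distributed law that attains this value.

The laws in the infimum may depend on the graph, on $S$ and on all periods. The laws we construct are *fully distributed*: a follower initially knows only $\delta$ and its own plant, period, label and neighbors.

**Remark 1.** For $\delta=0$, (1)–(2) is the plant model of Zheng et al. (2020). For $\delta>0$, the factor $\rho_i$ says that the time scale of the plant is known no better than that of the clock. Without it, an exactly known plant could serve as a perfect clock. As in Theorem 2 of that paper, the controller-to-actuator channel is continuous.

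### 2.2. Preliminaries

*1) Assumptions.* The first three hold throughout.

**Assumption 1.** Every follower is reachable from the leader.

**Assumption 2.** $S^{\mathrm T}=-S$.

**Assumption 3.** $(A_i,B_i)$ is stabilizable, $(C_{mi},A_i)$ is detectable, and there are $X_i,U_i$ with

$$X_iS=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i. \tag{4}$$

The fourth is used only where stated. It says that information about the leader arrives only through the network.

**Assumption 4.** $E_j=0$ and $F_{mj}=0$ for every follower $j$.

*2) Link lengths.* For a link between $j$ and $l$, put $\lambda_{jl}(0)=\gcd(T_j,T_l)$. For $\delta>0$, put

$$\lambda_{jl}(\delta)=\frac{T_jT_l}{\displaystyle\min_{(x,y)}\ \max\{|x+y|/2,\ |y-x|/\delta\}}, \tag{5}$$

where $(x,y)$ ranges over the nonzero points of $T_j\mathbb Z\times T_l\mathbb Z$. This length is nondecreasing in $\delta$. Testing $(T_j,0)$ and $(0,T_l)$ shows that $\lambda_{jl}\ge\delta\max\{T_j,T_l\}$. Equal periods $T$ give $\lambda_{jl}=T$.

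Call the link *detuned* if $|y^2-x^2|\ge\beta>0$ at all these points. Equivalently, $T_j/T_l$ is badly approximable. Bounding the maximum in (5) by the geometric mean gives

$$\lambda_{jl}(\delta)\le T_jT_l\sqrt{2\delta/\beta}. \tag{6}$$

Periods $T\sqrt m$ and $T\sqrt{m'}$, with $m,m'$ distinct squarefree integers, are detuned with $\beta=T^2$. In particular, $T$ and $\sqrt2\,T$ give $\lambda_{jl}\le2T\sqrt\delta$.

Let $\mathcal G_i$ be the subgraph induced by $i$ and all nodes with a directed path to $i$. **Ignoring link directions** in $\mathcal G_i$, let $d_i(\delta)$ be the distance from $0$ to $i$ for the lengths $\lambda_{jl}(\delta)$, and let $H_i$ be the hop distance. Let $\Delta$ be the largest number of neighbors of a node, in either direction. Finally, put

$$\sigma_i(d)=\max_{0\le s\le d}\|F_i\sinh(Ss/2)\|.$$

If $F_iS\neq0$, then $\sigma_i(d)\sim\|F_iS\|d/2$ as $d\to0$.

*3) Two lemmas.* Fix a link and write $\lambda=\lambda_{jl}(\delta)$. Let $\mathcal L_{jl}$ be the image of $T_j\mathbb Z\times T_l\mathbb Z$ under

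$$\Phi(x,y)=(\delta(x+y)/2,\ y-x).$$

All squares below are closed and parallel to the axes.

**Lemma 1.** *Let $\delta>0$. Then $\lambda\ge\sqrt{\delta T_jT_l}$, and every translate of $\mathcal L_{jl}$ meets every square of side $2\lambda$. A uniformly random translate meets a given square of side $2\eta\lambda$ with probability at most $4\eta$.*

*Proof.* The lattice has covolume $V=\delta T_jT_l$. By (5), a shortest nonzero vector in the maximum norm has length $m=V/\lambda$. Minkowski's theorem gives $m^2\le V$, so $m\le\sqrt V\le\lambda$.

The lattice lies on lines parallel to this vector, with spacing in $[\lambda/\sqrt2,\lambda]$. Every point of the plane is within $\lambda/2$ of a line. Every point of a line is within $m/2$ of a lattice point in the maximum norm. This proves the second claim. The last follows because the square has width at most $2\sqrt2\eta\lambda$ across the lines. ∎

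**Lemma 2.** *Consider times after both $j$ and $l$ have started.*

1. *If $\delta>0$, every interval $[t,t+4\lambda/\delta)$ contains ticks $a$ of $j$ and $b$ of $l$ with $0<b-a\le15\lambda$. The same holds with $j$ and $l$ exchanged.*
2. *If $\delta=0$, there are $g^+,g^-\ge0$ with $g^++g^-=\lambda$ and the following property. For each $\varepsilon>0$, every sufficiently long run of consecutive ticks of $j$ contains a tick whose next tick of $l$ is within $g^++\varepsilon$. It also contains a tick whose last tick of $l$, at or before it, is within $g^-+\varepsilon$.*
3. *If $\delta=0$ and the link is detuned, every interval of large length $\ell$ contains pairs of ticks in both orders with positive gap $O(1/\ell)$.*

*Proof.* 1) Put $x=kT_j-c_j(t)$ and $y=nT_l-c_l(t)$. By Lemma 1, some integers $k,n$ give $\Phi(x,y)\in[\lambda,3\lambda]\times[7\lambda,9\lambda]$. Since $\delta\le1/10$, we have $0<x<y\le3.45\lambda/\delta$. Hence $a=t^j_k$ and $b=t^l_n$ lie in the stated interval, and

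$$|b-a-(y-x)|\le\delta(x+y)\le6\lambda.$$

2) For a rational ratio, the numbers $t^j_k-\phi_l$ modulo $T_l$ run periodically through a coset of $\lambda\mathbb Z$. Take $g^-$ to be the least residue and $g^+=\lambda-g^-$. For an irrational ratio, use the density of an irrational rotation and take $g^\pm=0$.

3) Drift-free clocks satisfy (3) for every $\delta'>0$. Apply 1) and (6) with $\delta'$ a suitable constant multiple of $\ell^{-2}$. ∎

## 3. Main results

### 3.1. Distributed observer

The leader includes $S$ and $v(0)$ in its packets, and every follower forwards them once it knows them. What remains is to estimate $t$.

Suppose follower $i$ holds an interval containing $t$, with midpoint $\tau_i(t)$ and width $w_i(t)$. It sets

$$\hat v_i=\cos\!\big(\tfrac12\min\{w_i|S|,\pi\}\big)\,\mathrm e^{S\tau_i}v(0). \tag{7}$$

Until these data are available, it sets $\hat v_i=0$.

To obtain the interval, define $z_{jl}(t)=c_j(t)-c_l(t)$ for each link $(j,l)$. Each follower keeps a table with one interval for every $z_{jl}$ it has heard about. Packets carry the sender's label, clock reading and table. At tick $n\ge1$, follower $i$ collects, for each link:

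- its stored interval;
- the intervals in the packets just read;
- if the link is $(j,i)$ and a packet stamped $kT_j$ was just read from $j$, the interval

$$[\,kT_j-nT_i,\ kT_j-(n-1)T_i\,]. \tag{8}$$

It widens each of these by $3\delta T_i$ on both sides and stores their intersection. Each collected interval contained $z_{jl}$ at some time in $[t^i_{n-1},t^i_n]$. During that time $z_{jl}$ changes by at most $2\delta T_i/(1-\delta)$. Hence the stored interval contains $z_{jl}(t^i_n)$.

The offset $t-c_i(t)$ is a signed sum of the $z_{jl}$ along any undirected path from $0$ to $i$. The follower intersects the resulting intervals over all known simple paths, which takes two shortest-path computations. It widens the result by $\delta T_i$ to cover the time until its next tick, and adds its current clock reading.

For $\delta>0$, every node broadcasts at every tick. For $\delta=0$, every node broadcasts in runs of $1,2,3,\dots$ consecutive ticks, separated by arbitrary finite pauses. These schedules depend only on the local clock. A state-dependent trigger is given in Section 3.3.

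**Lemma 3.** *If $\delta=0$, then $\tau_i(t)-t$ and $w_i(t)$ converge, and $\lim w_i\le d_i(0)$. If $\delta>0$, then*

$$\limsup w_i\le c_*\big(d_i(\delta)+N^2\delta T_{\max}\big),$$

*where $c_*$ is an absolute constant and $T_{\max}$ is the largest period.*

*Proof.* See Appendix A. ∎

### 3.2. Control law and optimal regulation error

Choose $K_i$ so that $A_i+B_iK_i$ is Hurwitz. Choose a sensor period $h_i$ and a gain $L_i$ so that $(I+L_iC_{mi})\mathrm e^{A_ih_i}$ is Schur. This is possible for all small $h_i>0$. After receiving $S$, the follower solves (4). In local time $c$, it applies

$$\begin{aligned}u_i&=K_i\hat x_i+(U_i-K_iX_i)\hat v_i,\\ \mathrm d\hat x_i/\mathrm dc&=A_i\hat x_i+B_iu_i+E_i\hat v_i,&&c\notin h_i\mathbb Z,\\ \hat x_i^+&=\hat x_i+L_i(C_{mi}\hat x_i+D_{mi}u_i+F_{mi}\hat v_i-\bar y_i),&&c\in h_i\mathbb Z.\end{aligned} \tag{9}$$

The last line uses values before the jump, and $\bar y_i$ is the latest transmitted measurement. Any sensor trigger may be used that ensures $\|\bar y_i-y_{mi}\|\le\iota\mathrm e^{-\gamma c}$ at the sensor instants, for some $\iota,\gamma>0$. The counts below concern broadcasts between agents only.

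**Lemma 4.** *There are $\delta_i,\Gamma_i>0$, depending only on $S$ and on the plant and controller of follower $i$, with the following properties.*

1. *For $\delta\le\delta_i$, the signals $x_i,\hat x_i,u_i$ are bounded and $\limsup\|e_i\|\le\Gamma_i(\limsup w_i+\delta)$.*
2. *If $\delta=0$ and $w_i=O(1/t)$, then $e_i=O(1/t)$.*
3. *If $\delta=0$, Assumption 4 holds, $\tau_i-t$ converges and $w_i\to w$, then $\limsup\|e_i\|\le\|F_i\sin(\frac12\min\{w|S|,\pi\})\|$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\delta=0$.*

1. *The law (7)–(9) gives $\limsup\|e_i\|\le\Gamma_id_i(0)$ for every follower. The number of broadcasts of each node up to time $t$ can be kept below any prescribed positive, nondecreasing, unbounded function.*
2. *Under Assumption 4, $\Lambda_i^*\ge\sigma_i(d_i(0))$. If also $\|S\|d_i(0)\le\pi$, then*
$$\Lambda_i^*=\|F_i\sinh(Sd_i(0)/2)\|,$$
*and (7)–(9) attains this value for all such followers simultaneously.*
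3. *Under Assumption 4, if $F_iS\ne0$, then $e_i\to0$ can be guaranteed if and only if $\mathcal G_i$ contains an undirected path from $0$ to $i$ on which consecutive periods have irrational ratios.*

*Proof.* See Appendix C. ∎

**Remark 2.** With a common period $T$, we have $d_i(0)=H_iT$. Suppose Assumption 4 holds, $S^2=-\omega^2I$ and $\omega H_iT\ge\pi$. Then $\Lambda_i^*=\|F_i\|$, which is also the error of ignoring the network. Thus the long common period in Zheng et al. (2020) depends essentially on timing information.

In contrast, let each node draw its period independently from a distribution with a density. Almost surely, all followers then achieve exact regulation, however long the periods are.

Exact irrationality is an idealization. The next theorem shows what remains of it when clocks drift. Put $\delta_*=\min_i\delta_i$, and let $T_{\min}$ be the smallest period.

**Theorem 2.** *Let $\delta>0$. If $\delta\le\delta_*$, the law (7)–(9) gives*

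$$\limsup\|e_i\|\le\Gamma_i\big(c_*d_i(\delta)+c_*N^2\delta T_{\max}+\delta\big). \tag{10}$$

*Under Assumption 4,*

$$\Lambda_i^*\ge\sigma_i\!\left(\frac{d_i(\delta)}{10NM}\right),\qquad \Lambda_i^*\ge\sigma_i\!\left(\frac{H_iT_{\min}\sqrt\delta}{16\Delta}\right). \tag{11}$$

*Consequently, for fixed plants, graph and periods satisfying Assumption 4 and $F_iS\ne0$, the ratio $\Lambda_i^*/d_i(\delta)$ stays between two positive constants as $\delta\to0$.*

*Proof.* See Appendix D. ∎

### 3.3. PET mechanism for two-way networks

Suppose now that every link between followers has its reverse. The tables can then be replaced by two numbers per node.

Node $i$ holds an interval $I^i_n=[p^i_n,q^i_n]$ containing $t^i_n$. The leader uses $I^0_n=\{nT_0\}$ and broadcasts at every tick. A follower starts with $I^i_0=\mathbb R$. For $n\ge1$, it sets

$$p^i_n=\max\{p^i_{n-1}+(1-\delta)T_i,\ p^j_k\},\qquad q^i_n=\min\{q^i_{n-1},\ q^j_k\}+(1+\delta)T_i, \tag{12}$$

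where $(j,k)$ ranges over the packets just read. The update is valid because $t^i_{n-1}\le t^j_k<t^i_n$. Between ticks, the follower uses the interval $I^i_n+(c-nT_i)[1-\delta,1+\delta]$ in (7).

A packet carries the sender's label, period, tick number and interval, together with $S$ and $v(0)$. Suppose the latest packet that $j$ has read from a neighboring follower $i$ was sent at tick $n_0$. Then $j$ predicts

$$P^i_n=I^i_{n_0}+(n-n_0)T_i[1-\delta,1+\delta],\qquad n\ge n_0.$$

Follower $j$ broadcasts at tick $k$ if $I^j_k$ is bounded and at least one of the following holds:

- **(a)** $I^j_k\ne I^j_{k-1}+T_j[1-\delta,1+\delta]$;
- **(b)** $I^j_k$ meets some $P^i_n$, or some neighboring follower has not yet been heard.

Condition (a) reports new information. Condition (b) sends a packet when the order of two ticks is in doubt.

**Theorem 3.** *Suppose the links between followers are two-way and $\delta\le\delta_*$. Use (7), (9), (12) and the trigger above.*

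1. *The intervals are identical to those produced by (12) when all nodes broadcast at all ticks.*
2. *$\limsup\|e_i\|\le\Gamma_i(56d_i(\delta)+\delta)$. If $\delta=0$, Assumption 4 holds and $\|S\|d_i(0)\le\pi$, the law attains $\Lambda_i^*$.*
3. *Suppose all links are detuned. If $\delta=0$, then $e_i=O(1/t)$ and each follower makes $O(\log t)$ broadcasts up to time $t$. For small $\delta>0$, the steady-state error and the long-run broadcast rate of each follower are both $O(\sqrt\delta)$. The constants may depend on the network.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *Suppose the links between followers are two-way, Assumption 4 holds and $0<\delta\le\delta_*$. For every $T>0$,*

$$\sigma_i\!\left(\frac{H_iT\sqrt\delta}{16\Delta}\right)\le\inf_{T_0,\dots,T_N\ge T}\Lambda_i^*\le\Gamma_i\big(112H_iT\sqrt\delta+\delta\big).$$

*Proof.* The lower bound follows from (11). For the upper bound, give period $T$ to nodes at even hop distance from the leader and $\sqrt2\,T$ to the others. Then $d_i(\delta)\le2H_iT\sqrt\delta$ by (6), and Theorem 3 applies. ∎

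**Theorem 4.** *On any graph, let Assumption 4 hold, and fix $v(0)$ with $F_iSv(0)\ne0$.*

1. *Let $\delta=0$. Fix any law, the initial plant states and all phases except $\phi_i$. Then $t\|e_i(t)\|\to0$ only for a null set of phases $\phi_i$.*
2. *There are $\kappa_0,\Lambda_0>0$, depending only on $F_i,S,v(0)$, with the following property. Suppose a law guarantees $\limsup\|e_i\|\le\Lambda$ under tolerance $\delta$, where $0<\delta\le\Lambda\le\Lambda_0$. In every run with all $\theta_j'=\rho_j=1$, follower $i$ and its in-neighbors together broadcast at a long-run rate of at least $\kappa_0\delta/\Lambda$.*

*Proof.* See Appendix F. ∎

**Remark 3.** Part 1 rules out the exponential convergence that is available with a common clock. By part 2, error $O(\sqrt\delta)$ at a follower that does not hear the leader requires follower broadcasts at a rate of order at least $\sqrt\delta$. Both orders are attained in Theorem 3.

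## 4. Examples

The following values are computed from Theorem 1. Take the plants in the example of Zheng et al. (2020). There, $S$ generates a unit-frequency rotation, $F_i=[-1\ \ 0]$, and Assumption 4 holds.

Use the links $0\to1$, $1\to2$, $1\to3$, $2\to4$ and $3\to4$. Then $\Lambda_4^*=\sin(d_4(0)/2)$ whenever $d_4(0)\le\pi$.

| $T_0=T_2=T_3$ | $T_1=T_4$ | $d_4(0)$ | $\Lambda_4^*$ |
|---|---|---|---|
| $1$ | $1$ | $3$ | $0.997$ |
| $0.01$ | $0.01$ | $0.03$ | $0.015$ |
| $1$ | $1.01$ | $0.03$ | $0.015$ |
| $1$ | $\sqrt2$ | $0$ | $0$ |

Slowing two agents by one percent gives the same steady-state accuracy as making all agents a hundred times faster.

Ignoring directions in the definition of $d_i$ matters. Take the links $0\to1$, $0\to2$, $1\to2$, $1\to3$ and $2\to3$, with $T_0=T_1=1$ and $T_2=T_3=\sqrt2$. Every directed path from $0$ to $3$ contains a link with equal periods. Nevertheless, the undirected path $0,2,1,3$ gives $d_3(0)=0$. Follower 3 achieves exact regulation, although its in-neighbor 1 cannot.

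## 5. Conclusions

Without a common clock, the accuracy of tracking a leader through a network is determined by the arithmetic of the sampling periods along paths. Greatest common divisors give the drift-free limit, and the lengths (5) give its order under drift. Transmission delays, switching graphs and the exact constants for $\delta>0$ remain open.

## Appendix A. Proof of Lemma 3

Fix a link $(j,l)$ of $\mathcal G_i$. Suppose a packet is sent at time $a$ and read at $t^l_n$. The lower and upper ends of the corresponding interval (8) differ from $z_{jl}(a)$ by

$$nT_l-c_l(a)\qquad\text{and}\qquad c_l(a)-(n-1)T_l. \tag{A.1}$$

*Step 1: $\delta=0$.* Now $z_{jl}$ is constant, and (A.1) gives the distances from $a$ to the adjacent ticks of $l$. Node $j$ broadcasts in arbitrarily long runs. By Lemma 2(2), the width stored at $l$ has a limit of at most $\lambda_{jl}(0)$.

The same holds at $i$, because there is a directed path from $l$ to $i$ and every node broadcasts infinitely often. The intervals for $t-c_i(t)=\phi_i$ are nested, so their endpoints converge. Summing along a shortest path gives $\lim w_i\le d_i(0)$.

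*Step 2: $\delta>0$.* All implied constants in this step are absolute. Write $\lambda=\lambda_{jl}(\delta)$ and let $t$ be a late tick of $l$.

By Lemma 2(1), each quantity in (A.1) is at most $15\lambda/(1-\delta)$ for some packet sent in $[t-4\lambda/\delta,t)$. Since that packet was sent, $z_{jl}$ has changed by $O(\lambda)$. The accumulated widening is $O(\lambda+\delta T_l)=O(\lambda)$. Hence the width stored at $l$ is $O(\lambda)$.

At any tick of a relay, the latest packet from its predecessor is at most $(1+\delta)T_{\max}$ old. Each relay therefore adds $O(\delta T_{\max})$ to the width. The width at $i$ is eventually $O(\lambda+N\delta T_{\max})$. Summing over a shortest path, which has at most $N$ links, proves the claim. ∎

## Appendix B. Proof of Lemma 4

We drop the index $i$.

*Step 1: the estimate.* Let $|s|\le w/2$ and $\alpha=\frac12\min\{w|\omega|,\pi\}$. Then

$$|\cos\alpha\ \mathrm e^{\mathrm i\omega s}-1|^2=1-2\cos\alpha\cos\omega s+\cos^2\alpha\le\sin^2\alpha. \tag{B.1}$$

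Indeed, either $\cos\alpha=0$ or $\cos\omega s\ge\cos\alpha\ge0$. Since $S$ is normal, $\tilde v=\hat v-v$ satisfies $\|\tilde v\|\le\|S\|w/2$. Normality also gives

$$|f|\le|g|\text{ on the spectrum of }S\quad\Longrightarrow\quad\|Ff(S)\|\le\|Fg(S)\|, \tag{B.2}$$

because $f(S)f(S)^*\preceq g(S)g(S)^*$.

*Step 2: the local loop.* Put $z=x-Xv$, $\tilde x=\hat x-x$ and $r=\theta'/\rho$, so that $|r-1|\le3\delta$. By (4) and (9),

$$u-Uv=K(z+\tilde x)+(U-KX)\tilde v,\qquad e=Cz+D(u-Uv).$$

Let $\chi=Ax+Bu+Ev=Az+B(u-Uv)+XSv$. In local time,

$$\begin{aligned}z'&=(A+BK)z+BK\tilde x+B(U-KX)\tilde v+(r-1)\chi+(1-\theta')XSv,\\ \tilde x'&=A\tilde x+E\tilde v-(r-1)\chi,\\ \tilde x^+&=(I+LC_m)\tilde x+L(F_m\tilde v+y_m-\bar y).\end{aligned}$$

For $r=1$, the homogeneous part is periodic, triangular and exponentially stable. The terms containing $r-1$ perturb its coefficients by $O(\delta)$. By Gronwall's inequality, it remains uniformly exponentially stable for $\delta\le\delta_i$, with some $\delta_i>0$.

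The remaining inputs are $O(\|\tilde v\|+\delta+\mathrm e^{-\gamma c})$. Variation of constants proves parts 1 and 2.

*Step 3: the limiting error.* Let $\tau-t\to s$, and put $W=\cos(\frac12\min\{w|S|,\pi\})$. Then $v^*=W\mathrm e^{Ss}v$ solves (1), and $\hat v-v^*\to0$.

Under Assumption 4, the plant and its measurement do not depend on $v$. Step 2 therefore applies with $v^*$ in place of $v$, and gives $Cx+Du+Fv^*\to0$. Hence

$$\limsup\|e\|\le\|F(I-W\mathrm e^{Ss})\|.$$

Part 3 follows from (B.1) and (B.2). ∎

## Appendix C. Proof of Theorem 1

All lower bounds use Assumption 4 and the choice $\rho_j(\theta_j(c))=\theta_j'(c)$. In local time, every plant then obeys its nominal equation, independently of the clock and of $v$.

**Lemma 5.** *Consider two such runs of one law, with the same $v(0)$ and initial plant states, and with clocks $\theta$ and $\bar\theta$. Suppose that, for each link $(j,l)$ of $\mathcal G_i$ and each $k$ at which $j$ broadcasts in the first run, the first tick of $l$ after tick $k$ of $j$ has the same index under both sets of clocks. Then, for all $c$,*

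$$\|F_i(v(\bar\theta_i(c))-v(\theta_i(c)))\|\le\|e_i(\theta_i(c))\|+\|\bar e_i(\bar\theta_i(c))\|, \tag{C.1}$$

*where $\bar e_i$ is the error in the second run.*

*Proof.* Induct over the ticks of nodes in $\mathcal G_i$, in the time order of the second run. If all earlier ticks produced the same packets as in the first run, the hypothesis shows that the current tick reads the same packets.

Thus the local histories agree, and $C_ix_i+D_iu_i$ is the same function of $c$ in both runs. Subtracting the two errors gives (C.1). ∎

We record a consequence. Suppose two admissible sets of clocks give the same order to all pairs of ticks across each link of $\mathcal G_i$. Suppose also that $\bar\theta_i(c)-\theta_i(c)=s$ for arbitrarily large $c$. Then

$$\Lambda_i^*\ge\|F_i\sinh(Ss/2)\|. \tag{C.2}$$

To see this, take a sequence of such $c$ along which $\mathrm e^{S\theta_i(c)}$ tends to an orthogonal matrix $Q$. Choose a unit vector $v(0)$ attaining

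$$\|F_i(\mathrm e^{Ss}-I)Q\|=2\|F_i\sinh(Ss/2)\|,$$

and apply (C.1).

*Step 1: the lower bound.* Let $\xi_j$ be the undirected distance from $0$ to $j$ in $\mathcal G_i$, for the lengths $\lambda(0)$. For $\vartheta\in(0,1)$, choose the phases $\phi_j=\vartheta\xi_j$. Across a link $(j,l)$,

$$t^l_n-t^j_k=\vartheta(\xi_l-\xi_j)+(nT_l-kT_j).$$

If $\xi_l=\xi_j$, this does not depend on $\vartheta$. Otherwise $0<|\vartheta(\xi_l-\xi_j)|<\lambda_{jl}(0)$, while the second term is a multiple of $\lambda_{jl}(0)$. The difference then never vanishes, so its sign does not depend on $\vartheta$.

Two values of $\vartheta$ can shift the clock of $i$ by any $s\in(0,d_i(0))$. By (C.2) and continuity, $\Lambda_i^*\ge\sigma_i(d_i(0))$.

*Step 2: attainment.* Lemmas 3 and 4(1) give the error bound in part 1. For the count, start the $m$th run only when the prescribed function, evaluated at local time, exceeds $m(m+1)/2$. This suffices because local time does not exceed true time.

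If $\|S\|d_i(0)\le\pi$, Lemma 4(3) and (B.2) give

$$\limsup\|e_i\|\le\|F_i\sinh(Sd_i(0)/2)\|.$$

Together with Step 1, this proves part 2. Finally, if $F_iS\ne0$, then $\sigma_i(d)>0$ for every $d>0$. Part 3 follows from parts 1 and 2. ∎

## Appendix D. Proof of Theorem 2

Inequality (10) follows from Lemmas 3 and 4. The last assertion follows from (10) and (11), because $d_i(\delta)$ is bounded and is at least $T_{\min}\sqrt\delta$. It remains to prove (11).

*Step 1: reduction to a distance.* We use a version of the synchronization graph of Patt-Shamir and Rajsbaum (1994), with random phases.

Choose the follower phases $\phi_j$ independently and uniformly in $[0,T_j)$. Put $\phi_0=0$ and $\Pi_j=\phi_j+T_j\mathbb Z$. On pairs $(j,t)$ with $j$ in $\mathcal G_i$ and $t\in\mathbb R$, allow two moves:

- *waiting* from $(j,t)$ to $(j,t')$, at cost $\delta|t-t'|$;
- *jumping* across a link, in either direction, from $(j,a)$ to $(l,b)$ with $a\in\Pi_j$ and $b\in\Pi_l$, at cost $|a-b|$.

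Let $\operatorname{dist}$ be the infimum of the total cost over finite chains of moves. Let $R(\tau)$ be the distance from $(i,\tau)$ to $\{0\}\times\mathbb R$.

Choose $\zeta$ independently and uniformly in $[0,T_0)$. For each integer $m$, the sets $\Pi_j-m-\zeta$, including $j=0$, are independent uniformly shifted lattices. Hence the distribution of $R(m+\zeta)$ does not depend on $m$. Write $R$ for a variable with this distribution. We claim that

$$\mathbb P(R\ge2d)>0\quad\Longrightarrow\quad\Lambda_i^*\ge\sigma_i(d). \tag{D.1}$$

By the reverse Fatou lemma, some outcome has $R(\tau)\ge2d$ on an unbounded set $\mathcal M$ of positive times. Fix this outcome and $s\in[0,d]$, and put

$$f_j(t)=\max\Big\{0,\ s-\tfrac12\operatorname{dist}\big((j,t),\{i\}\times\mathcal M\big)\Big\}.$$

Then $f_0=0$, $f_i=s$ on $\mathcal M$, and each $f_j$ is $\delta/2$-Lipschitz. For ticks $a,b$ across a link, $|f_j(a)-f_l(b)|\le|a-b|/2$.

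The clocks $\theta_j(c)=\phi_j+c$ and $\bar\theta_j=\theta_j+f_j\circ\theta_j$ are therefore admissible and give the same order across every link. Now (C.2) proves (D.1).

In the next two steps, time is measured from $m+\zeta$. Note that every move costs at least $\delta$ times its displacement in time.

*Step 2: the first bound.* Put $\eta=1/(5M)$. By Lemma 1 and a union bound, with probability at least $1/5$, every pair of ticks across every link of $\mathcal G_i$ satisfies

$$\max\{\delta|a+b|/2,\ |b-a|\}>\eta\lambda_{jl}.$$

A chain from $(i,0)$ to the leader must jump across a link of length at least $d_i(\delta)/N$. If this jump goes from $a$ to $b$, the chain costs at least $\delta|a|+|b-a|$. This is at least the maximum above.

Thus $R\ge d_i(\delta)/(5NM)$ with positive probability, and (D.1) applies.

*Step 3: the second bound.* We use the path-counting method of first-passage percolation (Kesten, 1986). Put $T=T_{\min}$ and $\mu=8\Delta/(T\sqrt\delta)$.

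If a chain returns to a node, the intervening moves can be replaced by waiting at no greater cost. It therefore suffices to consider simple paths $i=j_0,\dots,j_L=0$. A chain along such a path has cost

$$\sum_{k=1}^L\big(\delta|a_k-b_{k-1}|+|b_k-a_k|\big),$$

where $b_0=0$, $a_k\in\Pi_{j_{k-1}}$ and $b_k\in\Pi_{j_k}$. For every real $t$,

$$\sum_{a\in\Pi_j}\mathrm e^{-\mu\delta|a-t|}\le1+\frac2{\mu\delta T},\qquad \mathbb E\sum_{b\in\Pi_j}\mathrm e^{-\mu|b-t|}\le\frac2{\mu T}.$$

The first bound holds for every phase. The product of the two right-hand sides is

$$\frac{\sqrt\delta}{4\Delta}+\frac1{16\Delta^2}<\frac1{6\Delta}.$$

Apply the two bounds alternately, starting from the last node and using independence. The expected sum of $\mathrm e^{-\mu\,\mathrm{cost}}$ over chains along this path is at most $(6\Delta)^{-L}$.

There are at most $\Delta^L$ paths with $L$ links, and $L\ge H_i$. Hence $\mathbb E\,\mathrm e^{-\mu R}\le\frac65\,6^{-H_i}$. Markov's inequality gives

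$$\mathbb P(R<H_i/\mu)\le\tfrac65(\mathrm e/6)^{H_i}<1.$$

Apply (D.1) with $d=H_i/(2\mu)$. ∎

## Appendix E. Proof of Theorem 3

*Step 1: withheld packets have no effect.* Suppose $j$ is silent at tick $k$. An unbounded $I^j_k$ equals $\mathbb R$ and cannot affect (12), so assume it is bounded.

Let a neighboring follower $i$ have $t^i_{n-1}\le t^j_k<t^i_n$. The latest packet that $j$ has read from $i$ has $n_0\le n-1$. By (12),

$$I^i_{n-1}\subseteq P^i_{n-1},\qquad I^i_{n-1}+T_i[1-\delta,1+\delta]\subseteq P^i_n.$$

Since (b) fails, $P^i_{n-1}$ lies entirely to the left of $I^j_k$, and $P^i_n$ lies entirely to its right. Consequently,

$$q^i_{n-1}<q^j_k,\qquad p^i_{n-1}+(1-\delta)T_i>p^j_k.$$

The packet would not have changed (12). Induction over ticks proves part 1.

*Step 2: widths.* By Step 1, we may assume that every node always broadcasts. Put $\alpha_i^-=t^i_n-p^i_n$ and $\alpha_i^+=q^i_n-t^i_n$. Each grows by at most $2\delta T_i$ per tick, which is at most $3\delta$ times the elapsed true time.

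If a packet sent by $j$ at time $a$ is read at tick $n\geq1$, then

$$\begin{aligned}\alpha_i^-(t^i_n)&\le\alpha_j^-(a)+(t^i_n-a),\\ \alpha_i^+(t^i_n)&\le\alpha_j^+(a)+(a-t^i_{n-1})+2\delta T_i.\end{aligned} \tag{E.1}$$

For $\delta>0$, apply Lemma 2(1) to the window of length $4\lambda_{ji}/\delta$ preceding a tick of $i$. This gives

$$\limsup\alpha_i^\pm\le\limsup\alpha_j^\pm+15\lambda_{ji}+12\lambda_{ji}.$$

The follower links are two-way, so a shortest undirected path from $0$ is also a directed path. Sum along it, using $\alpha_0^\pm=0$. The growth between ticks is at most $2\delta T_i\le2d_i(\delta)$. Hence $\limsup w_i\le56d_i(\delta)$.

For $\delta=0$, the quantities $\alpha_i^\pm$ are nonincreasing and converge. By (E.1) and Lemma 2(2), each link adds at most $g^++g^-=\lambda_{ji}(0)$ to their limiting sum. Thus $\lim w_i\le d_i(0)$. Lemma 4 now gives part 2, as in Appendix C.

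If all links are detuned and $\delta=0$, apply Lemma 2(3) on $[t/2,t)$ and induct along the path. This gives $w_i=O(1/t)$. For $\delta>0$, (6) gives $d_i(\delta)=O(\sqrt\delta)$. The error bounds in part 3 follow from Lemma 4.

*Step 3: broadcasts occur only near coincidences.* Consider a late broadcast of follower $j$ at tick $k$, after all its neighbors have been heard. Let $w$ bound the widths of all intervals at ticks within $2T_{\max}$ of $t^j_k$. Put $\varepsilon=2w+2\delta T_{\max}$. We claim that $t^j_k$ or $t^j_{k-1}$ is within $\varepsilon$ of a tick of an in-neighbor.

Suppose (a) holds. Then a packet sent at some $a\in[t^j_{k-1},t^j_k)$ improved an endpoint. If it improved the lower endpoint, then

$$a>p^j_{k-1}+(1-\delta)T_j\ge t^j_k-w-2\delta T_j.$$

If it improved the upper endpoint, then $a<q^j_{k-1}\le t^j_{k-1}+w$.

Suppose (b) holds for neighbor $i$, and let $t^i_{n-1}<t^j_k\le t^i_n$. Because $i$ obeys (a), we have $P^i_{n-1}=I^i_{n-1}$. Both endpoints of the predictions increase with the index, so $I^j_k$ meets $P^i_{n-1}$ or $P^i_n$. These intervals contain the corresponding ticks and have width at most $w+2\delta T_i$. The claim follows.

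*Step 4: coincidences are rare.* Suppose two distinct ticks of $j$ are each within $\varepsilon$ of a tick of the same in-neighbor $i$. Let $x\in T_j\mathbb Z$, $x>0$, and $y\in T_i\mathbb Z$ be the corresponding differences of clock readings. Put $s=x+|y|$.

By (3), $|y-x|\le2\varepsilon+\delta s$. Since the link is detuned,

$$\beta\le(2\varepsilon+\delta s)s,\qquad x\ge\tfrac12(1-\delta)s-\varepsilon.$$

For small $\varepsilon$ and $\delta$, the two ticks are therefore separated by at least a constant multiple of $1/(\varepsilon+\sqrt\delta)$.

If $\delta>0$, then eventually $\varepsilon=O(\sqrt\delta)$, and the broadcast rate is $O(\sqrt\delta)$. If $\delta=0$, then $\varepsilon=O(1/t)$ on $[t,2t]$. This interval contains $O(1)$ broadcasts, and summing over dyadic intervals gives $O(\log t)$. ∎

## Appendix F. Proof of Theorem 4

The function $f=F_iv$ is a trigonometric polynomial with $\dot f(0)\ne0$. Its derivative is almost periodic, and its second derivative is bounded. Hence there are $\kappa,\ell_0,s_0>0$ such that

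$$\max_{\tau\in[t,t+\ell_0]}\|f(\tau+s)-f(\tau)\|\ge\kappa s\qquad(t\ge0,\ 0\le s\le s_0). \tag{F.1}$$

*Step 1: convergence rate.* Restrict $\phi_i$ to an interval of length $s_0$, and let $c$ be large. Consider the order of the ticks $n\le\lceil(c+\ell_0)/T_i\rceil$ of $i$ relative to all ticks of its neighbors. These orders divide the phase interval into $O(c)$ pieces.

Later ticks of $i$ cannot influence its earlier history. Within one piece, the induction in Lemma 5 therefore gives (C.1) up to local time $c+\ell_0$.

Fix $\eta>0$. Let $Z_c$ be the set of phases for which $\|e_i(\theta_i(c'))\|\le\eta/c'$ for all $c'\ge c$. By (C.1) and (F.1), $Z_c$ meets each piece in a set of diameter at most $2\eta/(\kappa c)$. Its outer measure is thus $O(\eta)$, uniformly in $c$.

The sets $Z_c$ increase with $c$, and their union contains every phase for which $t\|e_i(t)\|\to0$. Let $\eta\to0$, and cover $[0,\infty)$ by countably many phase intervals. This proves part 1.

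*Step 2: broadcast rate.* Put $\Lambda_0=\kappa s_0/3$, $s=3\Lambda/\kappa$ and $\ell=2s/\delta+\ell_0$. Suppose the given run has infinitely many disjoint intervals of length $\ell$ in which $i$ and all its in-neighbors are silent.

Define $g$ to vanish outside these intervals. Inside each, let it rise with slope $\delta$ to height $s$, stay there for time $\ell_0$, and descend with slope $-\delta$.

Replace $\theta_i$ by $\theta_i+g\circ\theta_i$. This clock is admissible, and every displaced tick stays inside its silent interval. Lemma 5 therefore applies. With (F.1), it gives $3\Lambda=\kappa s\le2\Lambda$, a contradiction.

Every sufficiently late interval of length $\ell$ thus contains a broadcast by $i$ or an in-neighbor. Since $\delta\le\Lambda$, we have $\ell\le(6/\kappa+\ell_0)\Lambda/\delta$. This proves part 2 with $\kappa_0=(6/\kappa+\ell_0)^{-1}$. ∎

## References

Barkai, G., & Morărescu, I.-C. (2026). How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913.

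Cai, H., Lewis, F. L., Hu, G., & Huang, J. (2017). The adaptive distributed observer approach to the cooperative output regulation of linear multi-agent systems. *Automatica*, 75, 299–305.

del Aguila Pla, P., Pellaco, L., Dwivedi, S., Händel, P., & Jaldén, J. (2020). Clock synchronization over networks: Identifiability of the sawtooth model. *IEEE Open Journal of Signal Processing*, 1. arXiv:1906.08208.

Halpern, J. Y., Megiddo, N., & Munshi, A. A. (1985). Optimal precision in the presence of uncertainty. *Journal of Complexity*, 1(2), 170–196.

Han, S., Hou, B., & Ong, C. J. (2026). Output consensus on periodic references for constrained multi-agent systems under a switching network. arXiv:2601.03767.

Kesten, H. (1986). Aspects of first passage percolation. In *Lecture Notes in Mathematics*, 1180. Springer.

Lundelius, J., & Lynch, N. (1984). An upper and lower bound for clock synchronization. *Information and Control*, 62(2/3), 190–204.

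Marzullo, K., & Owicki, S. (1983). Maintaining the time in a distributed system. In *Proceedings of the 2nd ACM Symposium on Principles of Distributed Computing*.

Patt-Shamir, B., & Rajsbaum, S. (1994). A theory of clock synchronization. In *Proceedings of the 26th ACM Symposium on Theory of Computing*.

Zheng, S., Ahn, C. K., Jiang, X., Yan, H., & Shi, P. (2024). Nonlinear cooperative output regulation with input delay compensation. arXiv:2409.05113.

Zheng, S., Shi, P., Agarwal, R. K., & Lim, C. P. (2020). Periodic event-triggered output regulation for linear multi-agent systems. *Automatica*, 122, 109223. arXiv:2003.03560.

Zheng, S., Shi, P., & Zhang, H. (2023). Semi-global periodic event-triggered output regulation for nonlinear multi-agent systems. *IEEE Transactions on Automatic Control*, 68(1), 393–399.
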